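# An Elementary Proof of the Spectral Criterion for Injective Embeddings of Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded continuous kernel sends each probability measure to its mean in a reproducing kernel Hilbert space (RKHS). For convolution kernels on $\mathbb{R}^d$, Sriperumbudur, Gretton, Fukumizu, Lanckriet and Schölkopf showed that this map is injective exactly when the spectral measure of the kernel has full support. Their proof has since been shortened, but it still rests on several theorems of Fourier analysis.

In this note, we obtain both implications from one change of variable, which shows that $\int(1-\cos sx)\,x^{-2}\,dx$ is proportional to $|s|$. The proof needs no Fourier inversion, smooth bump functions, distributions or Hahn–Jordan decomposition, and it does not assume the uniqueness theorem for characteristic functions. When the spectrum has a gap, it gives in closed form two densities with the same embedding.

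## 1 Introduction

Many statistical procedures compare two probability measures by comparing their means in an RKHS [6, 9]. The distance between these means is the *maximum mean discrepancy* (MMD). A test based on it can detect every alternative only if distinct measures have distinct means, and kernels with this property are called *characteristic* [4]. The main theorem of Sriperumbudur *et al.* [10, Theorem 16] states that a convolution kernel on $\mathbb{R}^d$ is characteristic if and only if its spectral measure $\Lambda$ has support $\mathbb{R}^d$.

The original proof uses tempered distributions and the Paley–Wiener theorem. Fukumizu *et al.* [5] extended the result to locally compact Abelian groups, and a simpler proof on $\mathbb{R}^d$ appeared in [11, Theorem 9] (see [8, Chapter 6] for a recent account). The shortest proof we know is due to Wang and Zhang [12, Theorem 3.2]. For sufficiency, they reduce the claim to the uniqueness theorem for Fourier transforms of measures. For necessity, they place a smooth bump in a gap of the spectrum, use the Schwartz class and Fourier inversion to realize it as the transform of a finite measure, and extract two probability measures by the Hahn–Jordan decomposition.

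We show that one calculus lemma can replace all of these tools. The lemma writes a trapezoid as the Fourier transform of an explicit integrable function. Placed in the sample space, the trapezoid recovers the probability of a box, which gives sufficiency. Placed in a spectral gap around $\omega_0$, it shows that the densities

$$\big(1\pm\sin(\omega_0^Tx)\big)\prod_{i=1}^d\frac{1-\cos(\epsilon x_i)}{\pi\epsilon x_i^2}$$

have the same embedding for small $\epsilon>0$, which gives necessity.

After fixing notation in §2, we recall the embedding in §3. The lemma is proved in §4 and the theorem in §5. In §6, we compare the argument with earlier ones and credit the ideas taken from them. The few standard facts we use are stated in Appendix A.

## 2 Notation

We write $j=\sqrt{-1}$, and $\mathfrak{S}$ for the set of Borel probability measures on $\mathbb{R}^d$. Integrals are over the whole space. For $P\in\mathfrak{S}$, let $Pf=\int f\,dP$ and $\phi_P(\omega)=\int e^{j\omega^Tx}\,dP(x)$. The function $\phi_P$ is bounded, and it is continuous by dominated convergence. The support of a Borel measure is the complement of its largest open null set.

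For $a\in[0,\infty)^d$, let $B_a=\prod_{i=1}^d[-a_i,a_i]$. A *box* is a set $m+B_a$ with $m\in\mathbb{R}^d$. For $\epsilon>0$, we write $a+\epsilon$ for $(a_1+\epsilon,\ldots,a_d+\epsilon)$.

## 3 Maximum Mean Discrepancy

We work in the setting of [10], where the RKHS consists of real-valued functions. Complex kernels are treated in Remark 7.

*Assumption A-1. $k(x,y)=\psi(x-y)$, where $\psi:\mathbb{R}^d\to\mathbb{R}$ is bounded, continuous and positive definite.*

The next result serves only to define the measure $\Lambda$ that appears in the main theorem.

**Theorem 1** (Bochner)**.** *Under (A-1), there is a finite nonnegative Borel measure $\Lambda$ on $\mathbb{R}^d$ with*

$$\psi(x)=\int e^{-jx^T\omega}\,d\Lambda(\omega),\qquad x\in\mathbb{R}^d. \tag{1}$$

**Definition 2** (MMD)**.** *Let $\mathcal{F}$ be the unit ball of the RKHS $\mathcal{H}$ of $k$. For $P,Q\in\mathfrak{S}$, set $\gamma_{\mathcal{F}}(P,Q)=\sup_{f\in\mathcal{F}}|Pf-Qf|$.*

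The embedding of $P$ is the function

$$\Pi[P](y):=\int\psi(y-x)\,dP(x)=\int e^{-jy^T\omega}\phi_P(\omega)\,d\Lambda(\omega), \tag{2}$$

where the second equality follows from Eq. (1) and Fubini's theorem. The equation $\Pi[P]=\Pi[Q]$ says that $Pf=Qf$ for every $f=k(\cdot,y)$. These functions lie in $\mathcal{H}$, and every member of $\mathcal{H}$ is a uniform limit of their linear combinations (Appendix A). Hence $\gamma_{\mathcal{F}}(P,Q)=0$ if and only if $\Pi[P]=\Pi[Q]$.

## 4 A Fourier Representation of Trapezoids

Let $c=\int_{\mathbb{R}}(1-\cos u)\,u^{-2}\,du$. The integrand is positive almost everywhere and at most $\min(1/2,\,2/u^2)$, so $0<c<\infty$. (In fact $c=\pi$, but the proofs do not need this value.)

**Lemma 3** (Trapezoids)**.** *For $a\in[0,\infty)^d$ and $\epsilon>0$, the function*

$$v_{a,\epsilon}(x)=\prod_{i=1}^d\frac{\cos(a_ix_i)-\cos((a_i+\epsilon)x_i)}{c\,\epsilon\,x_i^2}$$

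*is integrable, and $T_{a,\epsilon}(t):=\int e^{jt^Tx}v_{a,\epsilon}(x)\,dx$ satisfies $\mathbb{1}_{B_a}\le T_{a,\epsilon}\le\mathbb{1}_{B_{a+\epsilon}}$.*

*Proof.* All the functions involved factor over the coordinates, so we may take $d=1$. The substitution $u=|s|x$ gives $\int(1-\cos sx)\,x^{-2}\,dx=c|s|$ for $s\neq0$, and this is trivial for $s=0$. Averaging the cases $s=t+a$ and $s=t-a$, we get

$$\int\frac{1-\cos(ax)\cos(tx)}{x^2}\,dx=c\max(a,|t|). \tag{3}$$

Subtract Eq. (3) from the same equation with $a+\epsilon$ in place of $a$, and divide by $c\epsilon$:

$$\int\cos(tx)\,v_{a,\epsilon}(x)\,dx=\frac{\max(a+\epsilon,|t|)-\max(a,|t|)}{\epsilon}.$$

These integrals converge absolutely, so the case $t=0$ shows that $v_{a,\epsilon}$ is integrable. Since $v_{a,\epsilon}$ is even, the left side is $T_{a,\epsilon}(t)$. The right side is $1$ for $|t|\le a$, is $0$ for $|t|\ge a+\epsilon$, and is linear in $|t|$ in between. □

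## 5 Characteristic Kernels & Main Theorem

**Definition 4** (Characteristic kernel)**.** *The kernel $k$ is characteristic to $\mathfrak{S}$ if $\gamma_{\mathcal{F}}(P,Q)=0$ forces $P=Q$ for $P,Q\in\mathfrak{S}$. By §3, this means that $\Pi$ is injective.*

**Theorem 5** ([10, Theorem 16])**.** *Under (A-1), $k$ is characteristic to $\mathfrak{S}$ if and only if $\mathrm{supp}(\Lambda)=\mathbb{R}^d$.*

We take the two cases in turn, using Lemma 3 once in each.

### 5.1 $\mathrm{supp}(\Lambda)=\mathbb{R}^d$

*Proof that $\Pi$ is injective.* Suppose $\Pi[P]=\Pi[Q]$, and let $\theta=\phi_P-\phi_Q$. By Eq. (2), $\int e^{-jy^T\omega}\theta(\omega)\,d\Lambda(\omega)=0$ for all $y$. Integrating in $y$ against $P$ and against $Q$, and subtracting, gives

$$\int|\theta|^2\,d\Lambda=0. \tag{4}$$

The open set $\{\theta\ne0\}$ is thus $\Lambda$-null, and hence empty. So $\phi_P=\phi_Q$.

Now fix a box $m+B_a$. By Fubini's theorem,

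$$\int T_{a,\epsilon}(x-m)\,dP(x)=\int e^{-jm^T\omega}\phi_P(\omega)\,v_{a,\epsilon}(\omega)\,d\omega.$$

The right side is unchanged when $P$ is replaced by $Q$. As $\epsilon\to0$, the left side tends to $P(m+B_a)$, by Lemma 3 and dominated convergence. Therefore $P$ and $Q$ agree on all boxes, and $P=Q$. □

### 5.2 $\mathrm{supp}(\Lambda)\subsetneq\mathbb{R}^d$

*Proof that $\Pi$ is not injective.* The complement of the support is open and non-empty, so it contains a cube $\omega_0+[-\epsilon,\epsilon]^d$ with $\omega_0\ne0$ and $\epsilon>0$. The function $q=v_{0,\epsilon}$ is even and positive almost everywhere, and its integral is $T_{0,\epsilon}(0)=1$. Define

$$dP_\pm(x)=\big(1\pm\sin(\omega_0^Tx)\big)\,q(x)\,dx. \tag{5}$$

These are probability measures because the sine is odd and bounded by one. They are distinct because $\omega_0\neq0$.

By Lemma 3, $T_{0,\epsilon}(\cdot-\omega_0)$ vanishes outside the cube, which is $\Lambda$-null. So Eq. (1) and Fubini's theorem give, for every $y$,

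$$\int\psi(y-x)\,e^{-j\omega_0^Tx}q(x)\,dx=\int e^{-jy^T\omega}\,T_{0,\epsilon}(\omega-\omega_0)\,d\Lambda(\omega)=0. \tag{6}$$

Since $\psi$ is real, the imaginary part of the left side is $\frac12\big(\Pi[P_-](y)-\Pi[P_+](y)\big)$. Hence $\Pi[P_+]=\Pi[P_-]$. □

This completes the proof of Theorem 5. The pair in Eq. (5) depends on the kernel only through the position of the gap, so one pair can serve for many kernels.

**Example 6** (Periodic kernels)**.** *Let $d=1$ and $\mathrm{supp}(\Lambda)\subset\mathbb{Z}$, as for the Poisson, Dirichlet and Fejér kernels. Taking $\omega_0=1/2$ and $\epsilon=1/4$ shows that no such kernel distinguishes the two densities*

$$\Big(1\pm\sin\frac x2\Big)\,\frac{4\,(1-\cos(x/4))}{\pi x^2}.$$

**Remark 7** (Complex kernels)**.** *If $\psi$ may be complex-valued, the same proof shows that $\Pi$ is injective if and only if $S:=\mathrm{supp}(\Lambda)\cup(-\mathrm{supp}(\Lambda))$ equals $\mathbb{R}^d$. In §5.1, Eq. (4) and $\theta(-\omega)=\overline{\theta(\omega)}$ make $\theta$ vanish on $S$. In §5.2, choose the cube outside $S$. Then Eq. (6) holds for both $\omega_0$ and $-\omega_0$, and subtracting the two gives $\Pi[P_+]=\Pi[P_-]$. For example, $\psi(x)=1/(1+jx)$ has spectral support $[0,\infty)$ and an injective embedding, so the restriction to real $\psi$ in Theorem 5 is necessary.*

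## 6 Comparison with Earlier Proofs

Theorem 5 contains two facts of Fourier analysis. For a Gaussian $\Lambda$, it implies through Eq. (2) that $\phi_P$ determines $P$. For a Gaussian $\Lambda$ with an open cube around the origin removed, it implies through Eq. (4) that some non-zero finite signed measure has a compactly supported transform. Every proof therefore has to establish or quote both facts. Table 1 shows how each proof does so.

| Step | Original proof [10] | Wang and Zhang [12] | This note |
|---|---|---|---|
| $\phi_P$ determines $P$ | Inversion for tempered distributions | Uniqueness theorem, quoted | Lemma 3, $\epsilon\to0$ |
| An integrable function with spectrum in the gap | Smooth bump, Paley–Wiener theorem, inversion | Smooth bump, invariance of the Schwartz class, inversion | Lemma 3, $a=0$ |
| Passage to probability measures | Domination by a heavy-tailed density | Hahn–Jordan decomposition, normalization | The sine is odd and bounded by one |
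| Closed-form pair for every gap | No | No | Eq. (5) |

Table 1: The tools used in three proofs of Theorem 5.

On the page, the proof in [12] and ours are of similar length. The saving is that ours includes the proofs of both facts, whereas [12] draws them from the theorems listed in the table.

The individual ingredients have earlier sources.

- The derivation of Eq. (4) is that of [12, Lemma 3.1]. It is a form of the identity $\gamma_{\mathcal{F}}^2(P,Q)=\int|\phi_P-\phi_Q|^2\,d\Lambda$ in [11].
- Up to normalization, $v_{a,\epsilon}$ is a de la Vallée Poussin kernel and $v_{0,\epsilon}$ is Fejér's kernel. Their transforms, the integral of $(1-\cos sx)/x^2$, and the idea of proving uniqueness by approximating indicators are all classical (see [3, Chapter XV] and [7, Chapter VI] for background).
- The idea of shifting a compactly supported positive definite function into the gap is used in [5].
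- In one dimension, [10, Example 22] adds a sine-modulated power of the sinc function to a Cauchy density in order to defeat the sinc kernel. Densities of the form $(1+\alpha\sin(\nu\pi x))\,q(x)$ appear in [10, Example 23], where they illustrate small positive MMD.

Our contribution is the way these are combined. One lemma serves both implications, and the envelope $q$ of the perturbation is also used as the base density, so that positivity and normalization are immediate.

## 7 Concluding Remarks

We have proved the spectral criterion of [10] in every dimension, for all Borel probability measures, and with no integrability or decay assumption on the kernel. Once $\Lambda$ is given, the argument uses only a change of variable and basic measure theory. The change of variable relies on the dilations of $\mathbb{R}$, so the proof does not carry over as it stands to the general groups treated in [5].

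## Appendix A Standard Facts Used in the Proofs

Besides the dominated convergence theorem, we used the following.

1. *Fubini's theorem.* An absolutely integrable function on a product of $\sigma$-finite measure spaces may be integrated in either order. In every application above, a bounded continuous function is integrated against finite measures or integrable densities.

2. *Boxes determine a measure.* Two probability measures that agree on a class closed under finite intersections agree on the $\sigma$-field it generates [2, Theorem 3.3]. The boxes, together with the empty set, form such a class and generate the Borel sets.

3. *Kernel sections span $\mathcal{H}$* [1]. By the reproducing property $f(y)=\langle f,k(\cdot,y)\rangle_{\mathcal{H}}$, only the zero function is orthogonal to every $k(\cdot,y)$. So these functions span a dense subspace. The same property gives $\sup_y|f(y)|\le\sqrt{\psi(0)}\,\|f\|_{\mathcal{H}}$, so convergence in $\mathcal{H}$ implies uniform convergence.
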